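\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\To}{\rightrightarrows}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{\sffamily How Rough Can a General Resolvent Be?\\
Dimension and Discontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The classical resolvent of a maximal monotone operator $A$ is Lipschitz continuous. Bauschke, Wang and Yao introduced the $F$-resolvent $(A+F)^{-1}F$, which covers Bregman projectors and Bregman proximal mappings, and proved that it is continuous in finite dimensions. We study how far this regularity result can be improved.

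In $\RR^n$, the graph of every $F$-resolvent has locally finite $(2n-1)$-dimensional Hausdorff measure, by a covering estimate that depends on neither $F$ nor $A$. The exponent is optimal: for $n\geq2$, Hausdorff dimension $2n-1$ is attained by the Bregman projector onto a hyperplane for a suitable $C^\infty$ strictly convex function. For a generic $C^1$ strictly convex function above $\tfrac12\|\cdot\|^2$, this projector is nowhere differentiable. Finally, in separable infinite-dimensional Hilbert space, we construct a Bregman proximal mapping, based on a G\^ateaux differentiable function, that is norm continuous at no point.
\end{abstract}

\section{Introduction}

In what follows, $X$ is a real reflexive Banach space with dual $X^*$ and pairing $\scal{\cdot}{\cdot}$. Hilbert spaces are identified with their duals. For convex analysis and monotone operators we refer to \cite{Phelps,Rock}.

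Let $A\colon X\To X^*$ be maximal monotone. Bauschke, Wang and Yao \cite{BWY} showed that much of the algebra of resolvents carries over to the \emph{$F$-resolvent}
\[
T_A=(A+F)^{-1}F,
\]
where $F$ is any operator satisfying \eqref{e:standing} below. Concerning regularity, they proved that $T_A$ is continuous when $X$ is finite-dimensional \cite[Corollary~4.3]{BWY}. Lipschitz and H\"older estimates are available under quantitative assumptions on $F$; see, e.g., \cite{Alber,BuiCom,Kostecki}.

One might expect more than continuity even without such assumptions, because $T_A$ is the composition of the two single-valued maximal monotone operators $F$ and $(A+F)^{-1}$. In $\RR^n$, each factor has an $n$-dimensional Lipschitz manifold as its graph \cite{Minty} and is differentiable almost everywhere \cite{Mignot}; see also \cite{AlbAmb}. In infinite dimensions, each factor is norm continuous at all points of a dense $G_\delta$ set. Metric projections point in the same direction. Brown \cite{Brown} constructed a discontinuous one in a strictly convex reflexive space, but in such spaces projections onto closed convex sets are norm-to-weak continuous, and hence generically norm continuous. (For their differentiability in finite-dimensional normed spaces, see \cite{Zaj83}.)

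\emph{We show that none of these three properties of the factors passes to $T_A$, and we find the exact bound on the dimension of its graph.} The results are as follows.
\begin{enumerate}
\item In $\RR^n$, the set $\gra T_A$ has locally finite $(2n-1)$-dimensional measure (Theorem~\ref{t:upper}).
\item For $n\geq2$, dimension $2n-1$ occurs with $F$ a $C^\infty$ gradient and $A$ the normal cone operator of a hyperplane (Corollary~\ref{c:sharp}).
\item For $n\geq 2$, the same $A$, and a suitable continuous gradient $F$, the mapping $T_A$ violates any given modulus of continuity at every point (Theorem~\ref{t:generic}).
\item In $\ell^2$, the mapping $T_A$ can be norm discontinuous at every point, with $F$ a G\^ateaux gradient and $A$ a subdifferential operator (Theorem~\ref{t:nowhere}).
\end{enumerate}
We know of no earlier dimension bound that is valid for all $F$, and of no earlier nowhere differentiable or nowhere continuous resolvent. Borrowed techniques are credited where they are used.

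Section~\ref{s:2} collects known facts and records the continuity that does survive in general. Sections~\ref{s:3}--\ref{s:6} prove (i)--(iv), in this order.

\section{Auxiliary results}\label{s:2}

As in \cite{BWY}, our standing assumption is that
\begin{equation}\label{e:standing}
\boxed{\text{$F\colon X\to X^*$ is surjective, strictly monotone, 3*-monotone, and maximal monotone.}}
\end{equation}
We call $f\colon X\to\RR$ \emph{admissible} if it is continuous, G\^ateaux differentiable and strictly convex, and $f^*$ is real-valued. For $F=\nabla f$, the $F$-resolvent of a subdifferential operator is a \emph{Bregman proximal mapping}, and that of a normal cone operator is a \emph{Bregman projector}.

\begin{fact}[Bauschke-Wang-Yao]\label{f:BWY}
\emph{(See \cite[Sections~2--4]{BWY}.)}
The gradient of an admissible function satisfies \eqref{e:standing}. If $A$ is maximal monotone, then $(A+F)^{-1}$ and $T=T_A$ are single-valued with full domain, and $T$ is \emph{$F$-firmly nonexpansive}:
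\begin{equation}\label{e:firm}
(\forall x,y\in\dom T)\quad \scal{Tx-Ty}{FTx-FTy}\leq\scal{Tx-Ty}{Fx-Fy}.
\end{equation}
\end{fact}

\begin{fact}[Kenderov, Namioka]\label{f:generic}
\emph{(See \cite[Chapter~2]{Phelps} and \cite{Namioka}.)}
A single-valued maximal monotone operator with full domain on a reflexive space is norm-to-weak continuous. A norm-to-weak continuous mapping between reflexive spaces is norm continuous at every point of a dense $G_\delta$ set.
\end{fact}

\begin{fact}[Br{\o}ndsted-Rockafellar]\label{f:BR}
\emph{(See \cite{BR}.)}
Let $g$ be proper, lower semicontinuous and convex, let $g-\scal{\cdot}{w}$ be bounded below, and let $(y_i)$ be a minimizing sequence for it. Then there are $(y_i',w_i)\in\gra\partial g$ with $\|y_i'-y_i\|\to0$ and $\|w_i-w\|\to0$.
\end{fact}

These facts limit what a counterexample can do.

\begin{proposition}\label{p:survive}
Let $A$ be maximal monotone. Then $T=T_A$ is norm-to-weak continuous at every point of a dense $G_\delta$ set. It is norm continuous at every point of such a set if either
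\begin{enumerate}
\item $F$ is norm continuous, or
\item $F=\nabla f$, where $f$ is admissible, and $F^{-1}$ is norm continuous.
\end{enumerate}
\end{proposition}
\begin{proof}
By Fact~\ref{f:generic}, $(A+F)^{-1}$ is norm-to-weak continuous. So $T$ is norm-to-weak continuous wherever $F$ is norm continuous. Applying Fact~\ref{f:generic} to $F$ gives the first assertion, and applying it to $T$ gives (i).

(ii): Let $F$ be norm continuous at $x$, and let $x_i\to x$. Then $(Tx_i)$ is bounded. By convexity and \eqref{e:firm},
\[
f(Tx_i)-f(Tx)-\scal{Tx_i-Tx}{FTx}\leq\scal{Tx_i-Tx}{Fx_i-Fx}\to0 .
\]
Thus $(Tx_i)$ is a minimizing sequence for $f-\scal{\cdot}{FTx}$. Fact~\ref{f:BR} and the continuity of $F^{-1}$ yield $Tx_i\to Tx$.
\end{proof}

\section{The dimension is at most $2n-1$ \ldots}\label{s:3}

We have no quantitative information on $F$, so the argument must not depend on the size of its values. The next lemma compares oscillations only with one another. Its last step is a discrete form of the cone argument with which Zaj\'{\i}\v{c}ek \cite{Zaj78} covered the points of multivaluedness of a monotone operator by Lipschitz hypersurfaces. We write $\lfloor x\rfloor$ for the coordinatewise integer part.

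\begin{lemma}\label{l:count}
Let $N\geq1$ be an integer, and let $(x_e,y_e,w_e)_{e\in\mathcal E}$ be a family in $[0,N[^n\times[0,N[^n\times\RR^n$. Suppose that the vectors $w_e$ are distinct, that the pairs $(\lfloor x_e\rfloor,\lfloor y_e\rfloor)$ are distinct, and that both $\{(x_e,w_e)\}_{e\in\mathcal E}$ and $\{(y_e,w_e)\}_{e\in\mathcal E}$ are monotone sets. Then
\[
\#\mathcal E\leq 12n^24^nN^{2n-1}.
\]
\end{lemma}
\begin{proof}
Regard $e$ as an edge from $\lfloor x_e\rfloor$ to $\lfloor y_e\rfloor$ in a bipartite graph on two copies of $\{0,\ldots,N-1\}^n$. For a nonisolated vertex $v$, let $D(v)$ be the $\|\cdot\|_\infty$-diameter of the set of labels $w_e$ of the edges at $v$. Assign each edge to the endpoint with the smaller value of $D$, breaking ties arbitrarily. There are $2N^n$ vertices, so it suffices to show that no vertex receives more than $6n^24^nN^{n-1}$ edges.

By symmetry, consider a vertex $v$ on the $y$-side, and set $D=D(v)$. If $D=0$, then $v$ has only one edge, since the labels are distinct. So let $D>0$, and let $e$ be assigned to $v$. The labels at the other endpoint of $e$ have diameter at least $D$. Hence there is an edge $e'$ with
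\[
\lfloor x_{e'}\rfloor=\lfloor x_e\rfloor\quad\text{and}\quad L_e:=\|w_{e'}-w_e\|_\infty\geq D/2 .
\]
Choose an index $i$ and a sign $\sigma$ such that $\sigma(w_{e'}-w_e)_i=L_e$. The labels at $v$ lie in a cube of side $D$, which we cut into $4^n$ cubes of side $D/4$. Classify the edges $e$ assigned to $v$ by three data: the pair $(i,\sigma)$, the small cube containing $w_e$, and the coordinates of $\lfloor x_e\rfloor$ other than the $i$th. There are at most $2n4^nN^{n-1}$ classes.

Let $d\neq e$ belong to one class. They share the endpoint $v$, so $\lfloor x_d\rfloor\neq\lfloor x_e\rfloor$. After interchanging them if necessary, $k:=\sigma(\lfloor x_d\rfloor-\lfloor x_e\rfloor)_i\geq1$. Then $\sigma(x_{e'}-x_d)_i\leq 1-k$, and the other coordinates of $x_{e'}-x_d$ have modulus at most $1$. Since $\|w_e-w_d\|_\infty\leq D/4\leq L_e/2$, we also have
\[
\sigma(w_{e'}-w_d)_i\geq L_e/2\quad\text{and}\quad\|w_{e'}-w_d\|_\infty\leq 3L_e/2 .
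\]
Monotonicity gives
\[
0\leq\scal{x_{e'}-x_d}{w_{e'}-w_d}\leq(1-k)L_e/2+3(n-1)L_e/2,
\]
that is, $k\leq3n-2$. Each class therefore has fewer than $3n$ members.
\end{proof}

\begin{theorem}[covering estimate]\label{t:upper}
Suppose that $X=\RR^n$, and let $T$ be an $F$-firmly nonexpansive mapping defined on a subset of $X$. Let $Q$ and $Q'$ be half-open axis-parallel cubes, each divided into $N^n$ congruent half-open cubes. Then $\gra T$ meets at most
\[
12n^24^nN^{2n-1}
\]
of the resulting $N^{2n}$ cells of $Q\times Q'$. In particular, the graph of the $F$-resolvent of any maximal monotone operator has locally finite $(2n-1)$-dimensional Hausdorff measure.
\end{theorem}
\begin{proof}
Pick one point $(x_e,y_e)$ of $\gra T$ in each cell that it meets, and set $w_e=Fx_e$. The points $x_e$ are distinct and $F$ is injective, so the $w_e$ are distinct. The set $\{(x_e,w_e)\}$ is monotone because $F$ is, and $\{(y_e,w_e)\}$ is monotone by \eqref{e:firm}. Translations and positive dilations of the $x$- and $y$-variables preserve these properties, so Lemma~\ref{l:count} applies. For the last assertion, use Fact~\ref{f:BWY} and let $N\to\infty$.
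\end{proof}

\section{\ldots\ and this value is attained}\label{s:4}

In this section and the next, $n\geq2$ and $m=n-1$. We write points of $X=\RR^n$ as $(t,s)\in\RR\times\RR^m$, and we set
\[
C=\{0\}\times\RR^m .
\]
For admissible $f$, let $P_f$ be the Bregman projector onto $C$. Thus $P_fx$ is the minimizer of $f-\scal{\cdot}{\nabla f(x)}$ over $C$. Equivalently, it is the unique $y\in C$ with
\begin{equation}\label{e:proj}
\nabla_sf(y)=\nabla_sf(x).
\end{equation}
If $f$ is far more convex in $t$ than in $s$, then convexity hardly restricts the dependence of $\nabla_sf$ on $t$. A similar separation of scales leads from Brenier's map to Knothe's triangular map in \cite{CGS}. Here it lets us prescribe many fibers of $P_f$.

\begin{theorem}[prescribed fibers]\label{t:fibers}
Let $\varepsilon\in\left]0,1\right[$. There is a compact set $E\subseteq[0,1]$ of measure at least $1-\varepsilon$ with the following property. For every continuous, compactly supported $h\colon\RR\to\RR^m$ with $h(0)=0$, there is an admissible $f\in C^\infty(\RR^n)$ such that
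\[
(\forall t\in\RR)(\forall s\in E^m)\quad P_f\big(t,s+h(t)\big)=(0,s).
\]
\end{theorem}
\begin{proof}
Enumerate the rationals as $(q_k)_{k\geq1}$, put $\delta_k=\varepsilon2^{-k-2}$, and set
\[
E=[0,1]\smallsetminus\bigcup_{k\geq1}\left]q_k-2\delta_k,q_k+2\delta_k\right[ .
\]
Let $\varphi_k\in C^\infty(\RR)$ be convex, with $\varphi_k=0$ to the left of $q_k-\delta_k$ and $\varphi_k'=1$ to the right of $q_k+\delta_k$. Let $h^k\colon\RR\to\RR^m$ be smooth and compactly supported, with $\sup_t\|h^k(t)-h(t)\|_\infty\leq\delta_k$. Define
\[
\psi_k(t,s)=\sum_{i=1}^m\varphi_k\big(s_i-h_i^k(t)\big).
\]
All derivatives of $\psi_k$ of positive order are bounded. Choose $a_k>0$ so small that $a_k\psi_k(0)$, the partial derivatives of $a_k\psi_k$ of orders $1,\ldots,k$, and $a_k\sum_i|(h^k_i)''|$ are all bounded by $2^{-k}$. Then $\sum_ka_k\psi_k$ is $C^\infty$. Since $0\leq\varphi_k'\leq1$, the function $a_k\psi_k+2^{-k}t^2/2$ has a positive semidefinite Hessian.

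Let $\chi\geq0$ be a smooth convex function on $\RR$ of superlinear growth that vanishes on $[-L,L]$, where $L=1+\sup_t\|h(t)\|_\infty$. Set
\[
f(t,s)=t^2+\sum_{k\geq1}a_k\psi_k(t,s)+\sum_{i=1}^m\chi(s_i).
\]
This function is smooth and grows superlinearly, and $f-t^2/2$ is convex. So $f$ is strictly convex on every line along which $t$ varies. For fixed $t$, the derivative $\partial f/\partial s_i$ is a nondecreasing function of $s_i$ alone. It is strictly increasing: every nonempty open interval contains $h_i(t)+[q_k-2\delta_k,q_k+2\delta_k]$ for some $k$, and the $k$th term of the derivative increases by $a_k$ across that set. Hence $f$ is admissible.

Now let $s\in E^m$. Then $s_i+h_i(t)-h_i^k(t)$ lies on the same side of $q_k$ as $s_i$, at distance at least $\delta_k$ from $q_k$. Therefore
\[
\frac{\partial f}{\partial s_i}\big(t,s+h(t)\big)=\sum_{k:\;q_k<s_i}a_k ,
\]
which does not depend on $t$. Compare with $t=0$ and use \eqref{e:proj}.
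\end{proof}

\begin{corollary}\label{c:sharp}
For every $n\geq2$, there is an admissible $f\in C^\infty(\RR^n)$ such that $\gra P_f$ has Hausdorff dimension $2n-1$.
\end{corollary}
\begin{proof}
For $t\in[0,1[$, define $Y(t)\in[0,1]^m$ by letting the $j$th binary digit of $Y_i(t)$ be the binary digit of $t$ in position $(m(j-1)+i)^2$. Let $\mu$ be the image of Lebesgue measure under $t\mapsto(1+t,Y(t))$. Up to a null set, membership of this point in a given dyadic cube of side $2^{-j}$ prescribes at least $j+mj-\sqrt j$ digits of $t$. So the cube has $\mu$-measure at most $2^{-nj+\sqrt j}$.

By the theorems of Lusin and Tietze, there is a continuous, compactly supported $h$ with $h(0)=0$ and $h(1+t)=Y(t)$ on a set of positive measure. Take $E$ and $f$ from Theorem~\ref{t:fibers}, with $\varepsilon=1/2$. The product of $\mu$ and $m$-dimensional Lebesgue measure gives positive mass to $(\gra h)\times E^m$. It gives mass at most $2^{-(2n-1)j+\sqrt j}$ to each dyadic cube of side $2^{-j}$. By the mass distribution principle \cite[Chapter~4]{Falconer}, $(\gra h)\times E^m$ has dimension $2n-1$. The injective linear map $(t,y,s)\mapsto\big((t,s+y),(0,s)\big)$ sends this set into $\gra P_f$. The reverse inequality follows from Theorem~\ref{t:upper}.
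\end{proof}

\section{Nowhere differentiable projectors}\label{s:5}

With only $C^1$ smoothness of $f$, the roughness can be present at every point. We use the Baire category method, which was applied to smoothness questions in convexity by Klee \cite{Klee} and Gruber \cite{Gruber}.

Let $\mathcal F$ be the set of convex functions $f\colon\RR^n\to\RR$ with $f\geq\tfrac12\|\cdot\|^2$. It is completely metrizable for locally uniform convergence. Let $\mathcal L$ be the set of its admissible members. Mollifying with an even kernel and adding $\varepsilon\|\cdot\|^2$ shows that $\mathcal L$ is dense in $\mathcal F$. It is also a $G_\delta$ set, since $f\in\mathcal L$ exactly when the following two open conditions hold for every integer $j\geq1$:
\begin{gather*}
f(x)+f(y)>2f\big(\tfrac{x+y}2\big)\quad\text{whenever $\|x\|,\|y\|\leq j$ and $\|x-y\|\geq1/j$;}\\
(\exists\, r>0)\quad f(x+ru)+f(x-ru)-2f(x)<r/j\quad\text{whenever $\|x\|\leq j$ and $\|u\|=1$.}
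\end{gather*}
Hence $\mathcal L$ is a Baire space.

\begin{lemma}\label{l:stable}
Let $f_k\in\mathcal L$ converge to $f\in\mathcal F$, let $x_k\to x$, and suppose that $f$ is differentiable at $x$. Then $(P_{f_k}x_k)$ is bounded, and its cluster points minimize $f-\scal{\cdot}{\nabla f(x)}$ over $C$. In particular, $(f,x)\mapsto P_fx$ is continuous on $\mathcal L\times\RR^n$.
\end{lemma}
\begin{proof}
By \cite[Theorem~24.5]{Rock}, $\nabla f_k(x_k)\to\nabla f(x)$. The points $y_k=P_{f_k}x_k$ satisfy
\[
(\forall y\in C)\quad f_k(y_k)-\scal{y_k}{\nabla f_k(x_k)}\leq f_k(y)-\scal{y}{\nabla f_k(x_k)}.
\]
Taking $y=0$ and using $f_k\geq\tfrac12\|\cdot\|^2$ gives boundedness. Now pass to the limit.
\end{proof}

\begin{theorem}\label{t:generic}
Let $n\geq2$, and let $\omega\colon\left]0,+\infty\right[\to\left]0,+\infty\right[$ be continuous and nondecreasing, with $\omega(0+)=0$. Then every $f$ in a dense $G_\delta$ subset of $\mathcal L$ satisfies
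\[
(\forall x\in\RR^n)\quad\limsup_{x'\to x}\frac{\|P_fx'-P_fx\|}{\omega(\|x'-x\|)}=+\infty .
\]
In particular, $P_f$ is nowhere differentiable for generic $f\in\mathcal L$.
\end{theorem}
\begin{proof}
Let $\mathcal U_j$ consist of those $f\in\mathcal L$ for which every $x$ with $\|x\|\leq j$ admits an $x'$ with $0<\|x'-x\|<1/j$ and $\|P_fx'-P_fx\|>j\omega(\|x'-x\|)$. By Lemma~\ref{l:stable} and compactness, $\mathcal U_j$ is open. It remains to prove that it is dense. Fix $f_0\in\mathcal L$, $\eta>0$, and a closed ball $B$ about $0$ of radius at least $j+1$.

\emph{Step 1: flat pieces with matching slopes.}
Let $\ell_a$ be the affine function tangent to $f_0$ at $a$. Choose a finite set $S$ such that $\ell:=\max_{a\in S}\ell_a>f_0-\eta$ on $B$. Since $P_{f_0}$ is idempotent, we may enlarge $S$ so that $P_{f_0}(S)\subseteq S$. Set $f_1=\max\{f_0,\ell+\eta\}$. Then $f_0\leq f_1\leq f_0+\eta$, and $f_1=\ell+\eta$ on $B$. By strict convexity of $f_0$, there is $\gamma>0$ such that, for each $a\in S$, we have $f_1=\ell_a+\eta$ on the ball of radius $2\gamma$ about $a$. Take $R$ such that these balls and $B$ lie in the open ball of radius $R$ about $0$.

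\emph{Step 2: an oscillating tilt.}
Choose $r\in\left]0,1/j\right[$ with $j\omega(r)<\gamma$. Cover $\{\|x\|\leq j\}$ by finitely many open balls $V\subseteq B$ of radius $r/2$. Each $V$ contains an open ball $V'$ on which $\ell$ agrees with a single $\ell_a$. Fix $M$ so large that each $V'$ contains points $x^+$ and $x^-$ at which $\sin Mt$ equals $1$ and $-1$, respectively. Set
\[
f_2(t,s)=f_1(t,s)+\delta t^2+\varepsilon\max\big\{0,\,|s_1+3R\sin Mt|-R\big\},
\]
where $\delta,\varepsilon>0$ satisfy $3RM^2\varepsilon\leq2\delta$ and are so small that $f_2\leq f_1+\eta$ on $B$. The sum of the last two terms is a maximum of three convex functions. Hence $f_2\in\mathcal F$.

Fix $V$, with its $a$ and $x^\pm$. Put $w=\nabla_sf_0(a)$ and $b=P_{f_0}a\in S$, and let $e$ be the unit vector in the $s_1$-direction. The function $f_2$ is differentiable at $x^\pm$, and $\nabla_sf_2(x^\pm)=w\pm\varepsilon e$. By \eqref{e:proj} and Step~1, $f_2|_C$ has gradient $w$ at both points $b\pm\gamma e$. If $y^\pm$ minimizes $f_2-\scal{\cdot}{\nabla f_2(x^\pm)}$ over $C$, then $w\pm\varepsilon e\in\partial(f_2|_C)(y^\pm)$. Monotonicity yields
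\[
\scal{y^+-b}{e}\geq\gamma\quad\text{and}\quad\scal{y^--b}{e}\leq-\gamma .
\]
Thus $\|y^+-y^-\|\geq2\gamma>2j\omega(r)$.

\emph{Step 3: smoothing.}
By Lemma~\ref{l:stable}, every $f\in\mathcal L$ close enough to $f_2$ satisfies $|f-f_0|\leq3\eta$ on $B$ and $\|P_fx^+-P_fx^-\|>2j\omega(r)$ for each of the finitely many $V$. A point $x\in V$ is within distance $r$ of both $x^\pm$, and one of the two values $P_fx^\pm$ differs from $P_fx$ by more than $j\omega(r)$. So $f\in\mathcal U_j$.

For the last assertion, take $\omega(r)=r$.
\end{proof}

\section{A nowhere continuous resolvent}\label{s:6}

\begin{theorem}\label{t:nowhere}
Suppose that $X$ is a separable infinite-dimensional Hilbert space. There exist an admissible function $f$ and a proper, lower semicontinuous, convex function $g$ on $X$ such that
\[
T=(\partial g+\nabla f)^{-1}\nabla f\colon X\to X
\]
is norm continuous at no point of $X$.
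\end{theorem}

By Proposition~\ref{p:survive}, both $\nabla f$ and its inverse must be discontinuous. We use two building blocks. In the first, at every point, either the inner factor of the resolvent has a jump that the outer factor preserves, or the outer factor is unstable under small perturbations of its argument. The second block is a switch that supplies these perturbations. In both, a compact quadratic term creates G\^ateaux differentiability without Fr\'echet differentiability. This is a classical device; compare \cite{BorFab,Klee}.

Let $H=L^2[0,1]$, and let $(e_i)_{i\geq1}$ be the Walsh orthonormal basis, so that $|e_i|=1$ a.e. For every bounded measurable $d$, the products $de_i$ converge weakly to $0$ and have norm $\|d\|$. Let $K$ be the compact, positive, injective operator given by $Ke_i=2^{-i}e_i$.

\subsection*{A staircase}

Let $\lambda\colon\RR\to\RR$ be the piecewise affine interpolant of $s^2/2$ at the integers. Define on $H$
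\begin{align*}
\sigma(z)&=\max_{b\in H}\Big(\scal bz-\int_0^1\lambda(b)-\tfrac12\scal{Kb}b\Big),&
\tau(z)&=\frac1{12}\sum_{i\geq1}2^{-i}\sqrt{1+\scal z{e_i}^2}.
\end{align*}
Since $s^2/2\leq\lambda(s)\leq s^2/2+1/8$, both $\sigma$ and $\sigma^*$ are finite and continuous. The maximizer is unique, so $\sigma$ is G\^ateaux differentiable, with
\begin{equation}\label{e:sigma}
b=\nabla\sigma(z)\quad\Leftrightarrow\quad z-Kb\in\partial\lambda(b)\ \text{ a.e.}
\end{equation}
Since $\lambda(s)\geq|s|/2$, we have
\begin{equation}\label{e:face}
|y|\leq\tfrac12\ \text{ a.e.}\quad\Rightarrow\quad\sigma(y)=0\ \text{ and }\ \nabla\sigma(y)=0 .
\end{equation}
The function $\tau$ is nonnegative, strictly convex and weakly sequentially continuous, and its gradient is Lipschitz continuous. Hence $f_1=\sigma+\tau$ is admissible. Put $F_1=\nabla f_1$.

Next, let $\rho(s)=\tfrac14\sqrt{1+s^2}$ and $\psi(v)=\int_0^1\rho(v)$, so that $\nabla\psi(v)=\rho'(v)$. Set
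\[
\Xi=\Big\{\sum_{i\geq1}t_i2^{-i}e_i\;\Big|\;|t_i|\leq\tfrac14\Big\},\qquad
\Gamma=\{b+\xi\mid b\in H\text{ is integer-valued},\ \xi\in\Xi\}.
\]
The set $\Xi$ is compact, and its members are bounded by $1/4$ a.e. Define
\[
\Theta=(\psi+\iota_\Gamma)^{**},\qquad g_1=(\psi+\Theta)^*,\qquad S=(\partial g_1+F_1)^{-1}\colon H\to H,
\]
where $\iota_\Gamma$ is the indicator function. Then $\Theta\geq\psi$, with equality on $\Gamma$, and
\[
\Theta^*(y)=\sup_{v\in\Gamma}\big(\scal vy-\psi(v)\big).
\]
Testing with large integer multiples of $\operatorname{sign}(y)1_{\{|y|>1/4\}}$ shows that
\begin{equation}\label{e:domTheta}
\Theta^*(y)<+\infty\quad\Rightarrow\quad|y|\leq\tfrac14\ \text{ a.e.}
\end{equation}
By the sum rule, $v\in\partial g_1(y)$ if and only if $y-\rho'(v)\in\partial\Theta(v)$. In that case $|y|\leq1/2$ a.e., so $F_1y=\nabla\tau(y)$ by \eqref{e:face}. In particular,
\begin{equation}\label{e:S}
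y=Sw\ \text{ and }\ v=w-\nabla\tau(y)\quad\Rightarrow\quad y-\rho'(v)\in\partial\Theta(v).
\end{equation}

\begin{lemma}[dichotomy]\label{l:dich}
Every $z\in H$ has at least one of the following properties.
\begin{enumerate}
\item $S$ is norm discontinuous at $F_1z$.
\item There is a sequence $z_i\to z$ such that, for every norm convergent sequence $h_i\to h$, the sequence $S(F_1z_i+h_i)$ does not converge in norm to $S(F_1z+h)$.
\end{enumerate}
The point $z=0$ has property \emph{(i)}.
\end{lemma}
\begin{proof}
Set $b=\nabla\sigma(z)$.

\emph{Case 1: $b$ is integer-valued.} This includes $z=0$. Put $w=F_1z$, $y=Sw$, and
\[
v=w-\nabla\tau(y)=b+\xi,\quad\text{where }\xi=\nabla\tau(z)-\nabla\tau(y).
\]
As $|\scal\xi{e_i}|\leq2^{-i}/6$, we have $v+te_i\in\Gamma$ for each $i$ and all sufficiently small $|t|$. Since $\Theta=\psi$ on $\Gamma$, every element of $\partial\Theta(v)$ has the same coefficients as $y_0:=\rho'(v)$. So \eqref{e:S} gives $y=2y_0$, and
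\[
g_1(y)=\scal vy-2\psi(v)=2\psi^*(y_0).
\]

Write $\Delta(s,r)=\rho(s+r)-\rho(s)-r\rho'(s)$, and define pointwise
\[
d=\min\big\{\Delta(v,\tfrac12),\Delta(v,-\tfrac12)\big\}.
\]
This function is bounded and positive a.e. By convexity, $\Delta(v,r)\geq2|r|d$ when $|r|\geq1/2$. Let $v'=b'+\xi'\in\Gamma$. Wherever $b'\neq b$, we have $|v'-v|\geq|b'-b|-1/2\geq|b'-b|/2\geq 1/2$. Thus $\Delta(v,v'-v)\geq d\,|b'-b|$ a.e., and therefore
\begin{align*}
\scal{v'}{y_0+de_i}-\psi(v')
&=\psi^*(y_0)+\scal{v'}{de_i}-\int_0^1\Delta(v,v'-v)\\
&\leq\psi^*(y_0)+\scal{b+\xi'}{de_i}.
\end{align*}
The last term tends to $0$ uniformly in $\xi'\in\Xi$, by compactness. Hence $\Theta^*(y_0+de_i)\leq\psi^*(y_0)+o(1)$, and so
\[
g_1(y+de_i)\leq\psi^*(y_0)+\Theta^*(y_0+de_i)\leq g_1(y)+o(1).
\]
By \eqref{e:domTheta}, $|y+de_i|\leq1/2$ a.e. Thus \eqref{e:face} gives $f_1(y+de_i)=\tau(y+de_i)\to\tau(y)=f_1(y)$. Now $y$ minimizes $f_1+g_1-\scal\cdot w$, so $(y+de_i)$ is a minimizing sequence for this function. Fact~\ref{f:BR} provides $w_i\to w$ with $\|Sw_i-y\|\to\|d\|>0$. This proves (i).

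\emph{Case 2: $b$ is not integer-valued.} Let $d$ be the pointwise distance from $b$ to the integers, so that $d\neq0$ in $H$. Where $d>0$, the values of $b$ and $b+de_i$ lie in one closed interval on which $\lambda$ is affine, with $b$ in its interior. Hence $\partial\lambda(b)\subseteq\partial\lambda(b+de_i)$ a.e. By \eqref{e:sigma}, the points $z_i=z+K(de_i)$ satisfy $\nabla\sigma(z_i)=b+de_i$. Thus $z_i\to z$ and $F_1z_i=F_1z+de_i+o(1)$, where the error tends to $0$ in norm.

Suppose that $h_i\to h$ and that $y_i=S(F_1z_i+h_i)$ converges in norm to $y=S(F_1z+h)$. The corresponding vectors in \eqref{e:S} satisfy $v_i=v+de_i+o(1)$. Since $\partial\Theta$ is monotone,
\[
\scal{\rho'(v_i)-\rho'(v)}{v_i-v}\leq\scal{y_i-y}{v_i-v}\to0 .
\]
But $\rho'$ is Lipschitz continuous and strictly increasing, so the lower limit of the left side is at least
\[
\int_0^1d\,\min\big\{\rho'(v+d)-\rho'(v),\ \rho'(v)-\rho'(v-d)\big\}>0 .
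\]
This contradiction proves (ii).
\end{proof}

\subsection*{A switch}

Let $B$ be the closed unit ball of $H$, and set
\[
\nu(p)=\max_{b\in B}\big(\scal bp-\tfrac12\scal{Kb}b\big).
\]
The function $\nu$ is nonnegative, convex and $1$-Lipschitz. It is G\^ateaux differentiable, its gradient being the unique maximizer, and $\nabla\nu(0)=0$. Fix $a\in H$ with $\|a\|=4$, and put
\[
F_2p=p+\nabla\nu(p-a),\qquad R=(\Id+F_2)^{-1}F_2,\qquad D=H\smallsetminus\big(a+K(B)\big).
\]
The set $K(B)$ is compact and $\|K\|=1/2$. Hence $D$ is dense and contains $0$.

\begin{lemma}\label{l:switch}
There is a differentiable function $\chi\colon H\to[0,1]$, with bounded and Lipschitz continuous gradient, such that $\chi=1$ near $Ra$ and $\chi=0$ near $Rp$ for every $p\in D$.
\end{lemma}
\begin{proof}
If $\|\nabla\nu(p)\|<1$, then the maximizer is interior, so $p=K\nabla\nu(p)\in K(B)$. Hence $\|\nabla\nu(p-a)\|=1$ for all $p\in D$. This has two consequences. First, $F_2$ is norm continuous at each point of $D$, because $\nabla\nu$ is norm-to-weak continuous with values in $B$. Second, the monotonicity of $\nabla\nu$ gives
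\[
(\forall p\in D)\quad\|F_2p-F_2a\|=\|(p-a)+\nabla\nu(p-a)\|\geq1 .
\]
The point $u_0=Ra$ satisfies $2u_0+\nabla\nu(u_0-a)=a$. So $\|u_0\|\leq5/2$, and $u_0\in D$. Thus $\Id+F_2$ is norm continuous at $u_0$, whereas $\|(\Id+F_2)Rp-(\Id+F_2)u_0\|\geq1$ for all $p\in D$. It follows that $R(D)$ has positive distance from $u_0$. Take for $\chi$ a smooth cutoff function of $\|\cdot-u_0\|^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:nowhere}}

Let $U=\ell^2(H)$, with elements $p=(p_k)_{k\geq1}$, and identify $X$ with $U\times H$.

\emph{Step 1: the function $f$.} Set
\[
f_U(p)=\tfrac12\|p\|^2+\sum_{k\geq1}4^{-k}\nu(2^kp_k-a),\qquad f(p,z)=f_U(p)+f_1(z).
\]
The $k$th summand is $2^{-k}$-Lipschitz, so the series may be G\^ateaux differentiated term by term. Hence $f$ is admissible, and $\nabla f_U(p)=\big(2^{-k}F_2(2^kp_k)\big)_k$. Consequently, $R_U=(\Id+\nabla f_U)^{-1}\nabla f_U$ is given by
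\begin{equation}\label{e:RU}
R_Up=\big(2^{-k}R(2^kp_k)\big)_{k\geq1}.
\end{equation}

\emph{Step 2: the perturbations.} For each integer $j\geq1$, let
\[
Z_j=\Big\{z\in H\;\Big|\;\limsup_{h\to0}\|S(F_1z+h)-S(F_1z)\|>1/j\Big\}.
\]
The union of these sets consists of the points with property (i) of Lemma~\ref{l:dich}, and it is nonempty. Choose a countable dense subset of each $Z_j$. List all pairs $(z,j)$ with $z$ in the chosen subset of $Z_j$ as a sequence $(z^k,j_k)_{k\geq1}$ in which each pair occurs infinitely often. Let $L$ be a Lipschitz constant of $\nabla\chi$. Pick $c_k\in H$ such that
\begin{equation}\label{e:ck}
\|c_k\|\leq8^{-k}/L\quad\text{and}\quad\|S(F_1z^k+c_k)-S(F_1z^k)\|>1/j_k ,
\end{equation}
and define
\[
c\colon U\to H\colon w\mapsto\sum_{k\geq1}\chi(2^kw_k)\,c_k .
\]
This mapping is bounded. Its derivative $c'$ is bounded and has Lipschitz constant at most $\sum_k4^kL\|c_k\|\leq1$.

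\emph{Step 3: the function $g$.} Set
\[
\gamma(u,y)=\sup_{w\in U}\Big(\scal wu-\tfrac12\|w\|^2-\scal{c(w)}y\Big),\qquad g(u,y)=\gamma(u,y)+g_1(y).
\]
The function $\gamma$ is convex, finite and continuous, so $g$ is proper, lower semicontinuous and convex. For $\|y\|<1$, the expression under the supremum is strongly concave in $w$, with modulus $1-\|y\|$. Its maximizer $W=W(u,y)$ is the unique solution of
\begin{equation}\label{e:W}
u=W+c'(W)^*y .
\end{equation}
Strong concavity and the boundedness of $c'$ show that $W$ is norm continuous on $\{\|y\|<1\}$. There, $(W,-c(W))$ is a continuous selection of $\partial\gamma$, and hence is the gradient of $\gamma$. Recall that $\|y\|\leq1/2$ on $\dom\partial g_1$. By the sum rule, $T(p,z)$ is therefore the unique pair $(u,y)$ with $\|y\|<1$ and
\begin{equation}\label{e:T}
\nabla f_U(p)=\nabla f_U(u)+W(u,y),\qquad y=S\big(F_1z+c(W(u,y))\big).
\end{equation}
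If $c'(u)=0$, then $W(u,y)=u$ by \eqref{e:W}. Thus
\begin{equation}\label{e:explicit}
c'(R_Up)=0\quad\Rightarrow\quad T(p,z)=\big(R_Up,\ S(F_1z+c(R_Up))\big).
\end{equation}

Let $\mathcal D=\{p\in U\mid(\forall k)\ 2^kp_k\in D\}$. This set is dense in $U$, because $D$ is dense and contains $0$. For $p\in\mathcal D$, let $p^{[k]}$ be obtained from $p$ by replacing $p_k$ with $2^{-k}a$. Then $p^{[k]}\to p$ as $k\to\infty$. By \eqref{e:RU} and Lemma~\ref{l:switch}, $c'$ vanishes at $R_Up$ and at $R_Up^{[k]}$, while $c(R_Up)=0$ and $c(R_Up^{[k]})=c_k$. Now \eqref{e:ck} and \eqref{e:explicit} give
\begin{equation}\label{e:jump}
(\forall p\in\mathcal D)(\forall k\geq1)\quad\|T(p^{[k]},z^k)-T(p,z^k)\|>1/j_k .
\end{equation}

\emph{Step 4: discontinuity.} Let $(p,z)\in X$. Suppose first that $z\in Z_j$ for some $j$, and let $V\times V'$ be an open neighborhood of $(p,z)$. Take $q\in\mathcal D\cap V$. There are arbitrarily large $k$ with $j_k=j$ and $z^k\in V'$, and $q^{[k]}\in V$ for all large $k$. By \eqref{e:jump}, $T(V\times V')$ has diameter greater than $1/j$. So $T$ is norm discontinuous at $(p,z)$.

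Otherwise, $z$ has property (ii) of Lemma~\ref{l:dich}, with some sequence $z_i\to z$. If $T$ were norm continuous at $(p,z)$, then $(u_i,y_i)=T(p,z_i)$ would converge to $(u,y)=T(p,z)$. Hence $h_i=c(W(u_i,y_i))$ would converge to $h=c(W(u,y))$. By \eqref{e:T},
\[
S(F_1z_i+h_i)=y_i\to y=S(F_1z+h),
\]
which contradicts (ii). \qed

\begin{corollary}
For $F=\nabla f$ and $A=\partial g$ as in Theorem~\ref{t:nowhere}, the $F$-Minty parametrization $x\mapsto(T_Ax,Fx-FT_Ax)$ of \emph{\cite[Theorem~6.1]{BWY}} is a bijection from $X$ onto $\gra A$ that is nowhere norm continuous.
\end{corollary}

\begin{remark}
Three comments on the scope of these results follow.
\begin{enumerate}
\item By Proposition~\ref{p:survive}, Theorem~\ref{t:nowhere} becomes false if norm continuity is replaced by norm-to-weak continuity, or if $f$ or $f^*$ is required to be Fr\'echet differentiable.
\item If $F$ is strongly monotone on $\RR^n$, then $(A+F)^{-1}$ is Lipschitz continuous. So $\gra T_A$ is a Lipschitz image of $\gra F$ and has dimension $n$. We have not determined the largest possible dimension under the intermediate assumption that $\scal{x-y}{Fx-Fy}\geq\|x-y\|^q$ for a fixed $q>2$.
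\item Our finite-dimensional examples are Bregman projectors. We do not know whether the mapping in Theorem~\ref{t:nowhere} can be chosen to be one as well.
\end{enumerate}
\end{remark}

\end{document}
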